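\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Exact Super-differentials at Every Point for Lipschitz Semiconcave
Solutions of Degenerate H-J-B Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the H-J-B equation of a forward-backward controlled system with a
compact control set and bounded Lipschitz coefficients. The drift and the
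diffusion are $C^{1,1}$ in the state, and the generator is semiconcave. The
diffusion is controlled and may degenerate in any way. We prove that a
viscosity solution which is semiconcave in space and one-sidedly Lipschitz in
time has, at every point, an element of its second order super-differential
that satisfies the equation with equality. This one-sided, qualitative form
of the Evans--Krylov theorem fails without semiconcavity. It applies to the
value function when the terminal cost is bounded, Lipschitz and semiconcave.
In that case a single feedback, sampled at suitable countable sets of
deterministic times, yields $\eps$-optimal controls for every $\eps>0$ and
all initial data.
\end{abstract}

\section{Introduction}

Nonlinear BSDEs were introduced by Pardoux and Peng \cite{PP}, and Peng
\cite{Peng} developed dynamic programming for costs defined by them.
Verification theorems in terms of viscosity solutions are due to Zhou, Yong
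and Li \cite{ZYL} and to Gozzi, \'Swi\k{e}ch and Zhou \cite{GSZ} for forward
systems, and to Zhang \cite{Zhang} for forward-backward systems. In this
approach a feedback is chosen by minimizing the Hamilton--Jacobi--Bellman
(H-J-B) operator over the super-differential of the value function. One
\emph{assumes} that at every point the minimum exists and equals zero. The
present paper asks whether this assumption is a restriction.

Throughout, $\mathbf S^d$ is the space of symmetric $d\times d$ matrices,
$*$ denotes transposition, and $\|\cdot\|_n$ is the norm of $L^n(\Omega)$. A
function is called semiconcave if it becomes concave after a multiple of
$|\cdot|^2$ is subtracted. The constant $C$ may change from line to line.

Let $U$ be a compact metric space and $W$ an $m$-dimensional Brownian motion.
For $s<T$, let $\mathcal U_{ad}(s,T)$ be the set of $U$-valued processes that
are progressively measurable for the completed filtration of
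$(W_t-W_s)_{t\ge s}$. We consider
\begin{equation}\label{system}
\left\{
\begin{array}{l}
dX_t=b(t,X_t,u_t)\,dt+\sigma(t,X_t,u_t)\,dW_t,\\
dY_t=-f(t,X_t,Y_t,Z_t,u_t)\,dt+\ip{Z_t}{dW_t},\\
X_s=x\in\R^d,\qquad Y_T=\Phi(X_T).
\end{array}\right.
\end{equation}
The coefficients are given for all real $t$, so that $t=0$ plays no special
role. We use the following conditions.
\begin{enumerate}
\item[(H1)] $b,\sigma,f$ are bounded, continuous, and Lipschitz in
$(t,x,y,z)$ uniformly in $u$.
\item[(H2)] The derivatives $b_x,\sigma_x$ exist and are Lipschitz in $x$
uniformly in $(t,u)$. For some $K>0$, the function
$f-\frac K2(|x|^2+y^2+|z|^2)$ is concave in $(x,y,z)$.
\item[(H3)] $\Phi$ is bounded, Lipschitz and semiconcave.
\end{enumerate}
The cost is $J(s,x;u)=Y_s$, and the value function is
$V(s,x)=\inf_{u\in\mathcal U_{ad}(s,T)}J(s,x;u)$. It is a continuous
viscosity solution of
\begin{equation}\label{hjb}
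\partial_tv+H_0(t,x,v,Dv,D^2v)=0
\end{equation}
with $V(T,\cdot)=\Phi$ (see \cite{Peng,BHL}). Here $H_0=\min_{u\in U}H$ and
\begin{align*}
H(t,x,y,q,\Theta,u)={}&\tfrac12\tr\big(\sigma\sigma^*(t,x,u)\Theta\big)
+\ip{q}{b(t,x,u)}\\
&+f\big(t,x,y,\sigma^*(t,x,u)q,u\big).
\end{align*}
With the one-sided super-differential $D^+_{t+,x}v$ recalled in Section 2,
and with $\inf\emptyset=+\infty$, put
\begin{equation}\label{inf}
\mathcal Iv(t,x)=\inf_{(p,q,\Theta,u)\in D^+_{t+,x}v(t,x)\times U}
\big[p+H(t,x,v(t,x),q,\Theta,u)\big].
\end{equation}
The viscosity property gives $\mathcal IV\ge0$ \cite[Lemma 8]{Zhang}. The
feedback theorem \cite[Theorem 14]{Zhang} takes as its hypothesis that
\begin{equation}\label{question}
\text{at every point, the infimum \eqref{inf} is attained and equals }0.
\end{equation}

We prove that \eqref{question} is automatic under (H1)--(H2) for every
viscosity solution which is locally semiconcave in $x$ and one-sidedly
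Lipschitz in $t$ (Theorem \ref{main}). These are local forms of the two
conditions in the verification theorem of \cite{Zhang}, and $V$ satisfies
them for $t<T$ if (H3) also holds. We assume no ellipticity, no condition on
the rank of $\sigma$ and no convexity in the control. The solution need not
be differentiable.

\begin{remark}
Let us compare with earlier work. For uniformly parabolic equations,
\eqref{question} follows from the theory of Evans \cite{Evans} and Krylov
\cite{Krylov82}, since solutions are then classical. For first order
equations, equality on the super-differential is the theorem of Barron and
Jensen \cite{BJ}. For general degenerate second order equations, equality is
known at \emph{almost every} point, through theorems of Alexandrov type
\cite{Krylov80,BHL}. Along an optimal trajectory the adjoint processes give
an element of the super-differential at almost every time, but it satisfies
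the equation only up to a correction term \cite{YZ,NSW,SW}. At every point,
\emph{first} order differentiability in the directions of the noise is proved
in \cite{FFR} for elliptic equations. We know of no earlier proof of
\eqref{question} for general degenerate equations.
\end{remark}

\begin{remark}
One cannot obtain \eqref{question} by taking arbitrary limits from points of
twice differentiability. For instance, $v=-(x^+)^2$ solves
$v_t+\min\{0,\frac12v_{xx}+1\}=0$, but the limit $(0,0,-2)$ of its
derivatives from the right is not in $D^+_{t+,x}v(t,0)$. We approach the
point along an optimal trajectory of an auxiliary relaxed problem. Second
order difference quotients are almost submartingales along it. This is the
probabilistic form of the familiar fact behind the Evans--Krylov theorem,
that pure second derivatives are subsolutions of the linearized equation (see
\cite{CS}). Backward submartingale convergence and a zero-one law then take
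the place of the Harnack inequality.
\end{remark}

Section 2 contains the definitions and a reduction of the equation. Section 3
proves the main theorem, derives a second order expansion along the noise,
and shows that semiconcavity cannot be omitted. Section 4 treats feedback
controls.

\section{Super-differentials and Viscosity Solutions}

Let $O\subset\R\times\R^d$ be open and let $v$ be continuous on $O$.

\begin{definition}
For $(t,x)\in O$, the set $D^+_{t+,x}v(t,x)$ consists of the triples
$(p,q,\Theta)\in\R\times\R^d\times\mathbf S^d$ such that
\[
v(t+h,x+\eta)\le v(t,x)+ph+\ip q\eta+\tfrac12\ip{\Theta\eta}\eta
+o(|h|+|\eta|^2)
\]
as $(h,\eta)\to0$ with $h\ge0$. If $h$ may have either sign, we obtain the
smaller set $D^+_{t,x}v(t,x)$. We put $D^-_{t,x}v=-D^+_{t,x}(-v)$. A triple
is called \emph{exact} if $p+H_0(t,x,v(t,x),q,\Theta)=0$.
\end{definition}

\begin{definition}
The function $v$ is a viscosity solution of \eqref{hjb} in $O$ if, at each
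point, $p+H_0\ge0$ on $D^+_{t,x}v$ and $p+H_0\le0$ on $D^-_{t,x}v$.
\end{definition}

Our regularity condition is the local form of (3.2) in \cite{Zhang}.
\begin{enumerate}
\item[(R)] Near each point of $O$ there is a constant $C$ such that
$v(t,\cdot)-C|\cdot|^2$ is concave and $v(t+h,x)-v(t,x)\le Ch$ for $h>0$.
\end{enumerate}

\begin{lemma}\label{Vreg}
Under (H1)--(H3), for every $T'<T$ the function $V$ is Lipschitz on
$[-1,T']\times\R^d$, and semiconcave in $x$ there, uniformly in $t$.
\end{lemma}

\begin{proof}
The Lipschitz property is \cite[Theorem 2.1 and Remark 2.1]{BHL}.
Semiconcavity in $x$ is well known, and we recall the argument. Fix a
control. Let $(X^\pm,Y^\pm,Z^\pm)$ and $(X,Y,Z)$ correspond to the initial
states $x\pm\eta$ and $x$, and denote averages of the first two by a bar. The
usual estimates give $\|\sup|\bar X-X|\|_2\le C|\eta|^2$ and
\[
\Big\|\sup|X^+-X^-|^2+\sup|Y^+-Y^-|^2+\int_s^T|Z^+-Z^-|^2dt\Big\|_2
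\le C|\eta|^2 .
\]
By (H2) and (H3), $(\bar Y,\bar Z)$ solves the BSDE of $(Y,Z)$ with extra
terms in the terminal value and in the generator. Their positive parts are
$O(|\eta|^2)$ in $L^2(\Omega)$ and $L^2(\Omega;L^1(s,T))$ respectively. By
comparison and stability, $\bar Y_s-Y_s\le C|\eta|^2$. Thus $V(s,\cdot)$ is
an infimum of uniformly semiconcave functions.
\end{proof}

\begin{lemma}\label{lip}
Under (H1), a viscosity solution satisfying (R) is locally Lipschitz.
\end{lemma}

\begin{proof}
Semiconcavity and local boundedness give the Lipschitz bound in $x$. Let
$(t_1,x_1)$ range over a compact set, let $\rho$ be small, and let $q$ be a
supergradient of $v(t_1,\cdot)$ at $x_1$. On
$[t_1-\rho,t_1]\times\{|x-x_1|\le\rho\}$ put
\[
\psi(t,x)=v(t_1,x_1)+\ip q{x-x_1}+A|x-x_1|^2+B(t_1-t).
\]
Choose $A$ so large that $\psi\ge v$ when $t=t_1$ or $|x-x_1|=\rho$, for any
$B\ge0$. Then choose $B$ so large that $-B+H_0(t,x,v,D\psi,D^2\psi)<0$. Both
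choices are uniform in $(t_1,x_1)$. By the viscosity inequality,
$v-\psi-\eps/(t-t_1+\rho)$ has no positive maximum for any $\eps>0$. Hence
$v(t,x_1)\le v(t_1,x_1)+B(t_1-t)$. The opposite bound is part of (R).
\end{proof}

Write $Q_\rho=\{|t|<\rho,\ |x|<\rho\}$. We say that the problem is in
\emph{normal form} if (H1)--(H2) hold and:
\begin{enumerate}
\item[(N1)] $f$ does not depend on $(y,z)$, and the set
$\{(\sigma\sigma^*,b,f)(t,x,u):u\in U\}$ is convex for every $(t,x)$;
\item[(N2)] $v$ is Lipschitz on $\R\times\R^d$, concave in $x$, and a
viscosity solution of \eqref{hjb} in $Q_{4\delta}$ for some $\delta\in(0,1)$.
\end{enumerate}

\begin{lemma}\label{reduce}
Assume (H1)--(H2), and let $v$ be a viscosity solution satisfying (R) near
$(0,0)$. For suitable constants $\lambda,C_0$, the function
$e^{Kv-\lambda t}-C_0|x|^2$ agrees near $(0,0)$ with the solution of a
problem in normal form. The chain rule maps each of $D^+_{t+,x}v$ and
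$D^\pm_{t,x}v$ bijectively onto the corresponding set for the new function,
and it multiplies $p+H_0$ by a positive factor.
\end{lemma}

\begin{proof}
Near the origin, all triples in these sets satisfy $|\sigma^*q|\le R$ for
some $R$. Let $L$ be a Lipschitz constant of $f$. For $|\beta|\le L+KR$ put
\[
g(t,x,y,\beta,u)=\max_z\big\{f(t,x,y,z,u)-\tfrac K2|z|^2-\ip\beta z\big\}.
\]
This function is bounded, continuous and Lipschitz in $(t,x,y)$. It is
semiconcave in $(x,y)$, because a partial maximum of a jointly concave
function is concave. By concave duality,
\[
f=\tfrac K2|z|^2+\min_{|\beta|\le L+KR}\{g+\ip\beta z\}
\qquad\text{for }|z|\le R.
\]
Take $\lambda\ge K\sup|g|+L$. Then $F=e^{Ky-\lambda t}(\lambda+Kg)$ is
nondecreasing in $y$ and locally semiconcave in $(x,y)$. By (R) and Lemma
\ref{lip}, the function $\tilde f(t,x,\beta,u)=F(t,x,v(t,x),\beta,u)$ is
therefore Lipschitz in $(t,x)$ and semiconcave in $x$ near the origin.

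Let $w=e^{Kv-\lambda t}$. A triple $(p,q,\Theta)$ for $v$ corresponds to the
triple
\[
(\tilde p,\tilde q,\tilde\Theta)=w\,(Kp-\lambda,\ Kq,\ K\Theta+K^2qq^*)
\]
for $w$, and
\[
\tilde p+\min_\beta\big\{\tfrac12\tr(\sigma\sigma^*\tilde\Theta)
+\ip{\tilde q}{b+\sigma\beta}+\tilde f\big\}=Kw\,(p+H).
\]
So $w$ solves the equation with control $(\beta,u)$, drift $b+\sigma\beta$
and running cost $\tilde f$. Subtracting $C_0|x|^2$ makes it concave in $x$,
and adds $C_0\tr(\sigma\sigma^*)+2C_0\ip x{b+\sigma\beta}$ to the running
cost.

Call the new objects $v,b,\sigma,f,U$ again, and take $\delta$ small.
Multiply $f$ by a nonnegative smooth cutoff equal to $1$ on $Q_{4\delta}$.
Extend $v$ from $Q_{4\delta}$ by
$\sup_{|x'|\le4\delta}\{v(t,x')-C|x-x'|\}$ with $C$ large, and as a constant
in $t$ for $|t|\ge4\delta$. This gives (N2). Finally, use as controls the
$N$-tuples $(\alpha_i,u_i)_{i\le N}$ with $\alpha_i\ge0$ and
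$\sum\alpha_i=1$. Average $b$ and $f$ with the weights $\alpha_i$, and take
the block diffusion matrix
$(\sqrt{\alpha_1}\sigma(\cdot,u_1),\dots,\sqrt{\alpha_N}\sigma(\cdot,u_N))$.
This preserves $H_0$ and (H1)--(H2). For large $N$ it gives (N1), by
Carath\'eodory's theorem.
\end{proof}

\section{Equality in the H-J-B Equation at Every Point}

We need five lemmas. In all of them the problem is in normal form, $L$ is a
Lipschitz constant of $v$ and $f$, and $\partial v(t,x)$ is the set of
supergradients of the concave function $v(t,\cdot)$ at $x$.

A \emph{control system} consists of a filtered probability space satisfying
the usual conditions, a Brownian motion $W$ for its filtration $(\F_s)$, and
a progressively measurable control $u$. We write $\E_s=\E[\,\cdot\,|\F_s]$.
For $(h,\eta)\in Q_\delta$ and $0\le s\le\delta$, define
\begin{align*}
X^{h,\eta}_s&=\eta+\int_0^sb(h+t,X^{h,\eta}_t,u_t)\,dt
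+\int_0^s\sigma(h+t,X^{h,\eta}_t,u_t)\,dW_t,\\
M^{h,\eta}_s&=v(h+s,X^{h,\eta}_s)+\int_0^sf(h+t,X^{h,\eta}_t,u_t)\,dt,
\end{align*}
and $\vartheta^{h,\eta}=\delta\wedge\inf\{s:|X^{h,\eta}_s|\ge2\delta\}$.

\begin{lemma}\label{char}
For every control system, $M^{h,\eta}$ stopped at $\vartheta^{h,\eta}$ is a
submartingale. There is a control system with trivial $\F_0$ for which
$M^{0,0}$ stopped at $\vartheta^{0,0}$ is a martingale.
\end{lemma}

\begin{proof}
Let $\chi\in C_c^\infty(Q_{4\delta})$ satisfy $0\le\chi\le1$ and $\chi=1$ on
$Q_{3\delta}$. Consider the classical control problem on $[0,\delta]$ with
state $(\tau,X)\in\R\times\R^d$, dynamics
\[
d\tau=\chi^2ds,\qquad dX=\chi^2b\,ds+\chi\sigma\,dW,
\]
running cost $\chi^2f$ and terminal cost $v$. Its H-J-B equation is
$\partial_sw+\chi^2(\partial_\tau w+H_0)=0$, and $w(s,\tau,x)=v(\tau,x)$ is a
Lipschitz viscosity solution on the whole space. We use two standard facts
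about problems with bounded Lipschitz coefficients and compact control set.

(a) A Lipschitz viscosity solution with the given terminal value equals the
value function. For every control system, the value along the trajectory plus
the accumulated cost is a submartingale \cite[Ch.~4]{YZ}, \cite{FS,EKNJ}.

(b) Under the convexity condition (N1), the laws of the pair (state,
accumulated cost) from a given initial point form a convex, weakly compact
set. They are the laws under which the canonical process is a semimartingale
whose drift and covariance densities lie in the prescribed convex sets
\cite{EKNJ,HL}. Each is realized by a control system on the product of the
canonical space and a Wiener space, with the augmented product filtration (by
measurable selection and \cite[Theorem 4.5.2]{SV}).

Up to $\vartheta^{h,\eta}$, the auxiliary state started at $(h,\eta)$ is
$(h+s,X^{h,\eta}_s)$. So (a) gives the first assertion, and it gives the
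martingale property for any optimal system started at $(0,0)$.

By (b), the optimal laws form a nonempty compact convex set. Let $P$ be an
extreme point. Suppose that an event $A$ of the canonical germ $\sigma$-field
at time $0$ has $0<P(A)<1$. Conditioning on $A$ or on its complement does not
change the drift and covariance densities. Both conditional laws are
therefore admissible, and both are optimal, since $P$ is their average. They
are different, which contradicts extremality. So the germ $\sigma$-field is
trivial under $P$. It remains trivial on the product space, because for
bounded functions $\phi,\psi$ of the two factors, backward martingale
convergence gives $\E_s[\phi\psi]\to\E\phi\,\E\psi$ as $s\downarrow0$.
\end{proof}

Since $P(\vartheta^{h,\eta}<s)\le C_ns^n$ for every $n$, we have for every
control system
\begin{equation}\label{short}
v(h,\eta)\le\E M^{h,\eta}_s+Cs^2.
\end{equation}

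Now fix the system given by the second part of Lemma \ref{char}. Write
$X=X^{0,0}$ and $b_s=b(s,X_s,u_s)$, and define $\sigma_s,f_s$ in the same
way. Put
\[
\theta=\delta\wedge\inf\{s:|X_s|\ge\delta\}>0 .
\]
Let $\Gamma$ solve $d\Gamma=b_x\Gamma\,ds+\sum_i\sigma^i_x\Gamma\,dW^i$ with
$\Gamma_0=I$. Here $\sigma^i$ are the columns of $\sigma$, and the
derivatives are taken at $(s,X_s,u_s)$. The suprema of $|\Gamma|$ and
$|\Gamma^{-1}|$ have all moments. By (H1)--(H2) and the usual SDE estimates,
\begin{equation}\label{flow}
\begin{aligned}
&\big\|\sup_{t\le\delta}|X^{h,\eta}_t-X_t|\big\|_n\le C_n(|h|+|\eta|),
\qquad \|X_s\|_2+\|\Gamma_s-I\|_2\le C\sqrt s,\\
&\big\|\sup_{t\le s}|X^{h,\eta}_t-X_t-\Gamma_t\eta|\big\|_2
\le C\sqrt s\,(|h|+|\eta|^2).
\end{aligned}
\end{equation}
The first estimate gives $P(\vartheta^{h,\eta}<\theta)\le
C(|h|+|\eta|)^{12}$. Hence, by Lemma \ref{char} and H\"older's inequality,
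\begin{equation}\label{sub}
M^{h,\eta}_{s\wedge\theta}-M^{0,0}_{s\wedge\theta}
=\text{a submartingale}+O\big((|h|+|\eta|)^3\big)\quad\text{in }L^2,
\end{equation}
uniformly in $s$.

The next lemma is a semiconcave version of the classical relation between the
first order adjoint process and the value function \cite[Ch.~5]{YZ}. Let
$\ell_t$ be the supergradient of least norm of $f(t,\cdot,u_t)$ at $X_t$, and
let $\gamma$ be the element of least norm of $\partial v(\theta,X_\theta)$.
Define a c\`adl\`ag process $q$ by
\begin{equation}\label{adj}
\Gamma^*_{s\wedge\theta}\,q_s=\E_s\Big[\Gamma_\theta^*\gamma
+\int_{s\wedge\theta}^\theta\Gamma_t^*\ell_t\,dt\Big].
\end{equation}

\begin{lemma}\label{adjoint}
The vector $q_0$ is deterministic, and almost surely
$q_s\in\partial v(s,X_s)$ for all $s\le\theta$. We have $dq=\mu\,ds+dN$,
where $N$ is a square integrable martingale with
$d\langle N^i,W^j\rangle=k^{ij}ds$. The processes $\mu$ and $k$ belong to
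$L^2(ds\otimes dP)$ and vanish after $\theta$. Moreover,
\begin{equation}\label{dv}
d\,v(s,X_s)=-f_s\,ds+\ip{q_s}{\sigma_sdW_s}\qquad\text{on }[0,\theta].
\end{equation}
\end{lemma}

\begin{proof}
The first assertion holds because $\F_0$ is trivial. Apply \eqref{sub}
between $s$ and $\theta$, with $h=0$ and $\eta=\eps\xi$. Concavity of $v$,
semiconcavity of $f$, \eqref{flow} and \eqref{adj} give, on $\{s<\theta\}$,
\[
v(s,X_s+\eps\Gamma_s\xi)-v(s,X_s)\le\eps\ip{q_s}{\Gamma_s\xi}+O(\eps^2),
\]
with the error measured in $L^2$. Divide by $\eps$ and let $\eps\downarrow0$,
for rational $s$ and $\xi$. Since $\Gamma_s$ is invertible, all directional
derivatives of $v(s,\cdot)$ at $X_s$ are bounded above by $\ip{q_s}{\cdot}$.
Thus $q_s\in\partial v(s,X_s)$. This extends to all $s<\theta$ by right
continuity, and $q_\theta=\gamma$.

By \eqref{adj}, $\Gamma^*_{s\wedge\theta}q_s+
\int_0^{s\wedge\theta}\Gamma^*_t\ell_tdt$ is a martingale which is stopped at
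$\theta$ and has all moments. Also, $\Gamma^{-1}$ solves a linear SDE with
bounded coefficients. The product rule and the Burkholder--Davis--Gundy
inequality give the decomposition of $q$.

For $s<s'\le\theta$ we have
$v(s',X_{s'})-v(s,X_s)-\ip{q_s}{X_{s'}-X_s}\le L(s'-s)$. Summing over
partitions shows that $v(s,X_s)-\int_0^s\ip{q_{t-}}{dX_t}-Ls$ is
nonincreasing on $[0,\theta]$. Hence the continuous martingale
$M^{0,0}-\int\ip q{\sigma dW}$, stopped at $\theta$, has finite variation. It
is therefore constant, which is \eqref{dv}.
\end{proof}

For $s\le\theta$ and $r>0$, introduce the concave functions
\[
v_{s,r}(\xi)=\frac{v(s+r^2,X_s+r\xi)-v(s,X_s)-r\ip{q_s}\xi}{r^2}\le L .
\]
Our aim is a sharp quadratic bound for the deterministic function
\[
\bar v(\xi)=\limsup_{r\downarrow0,\ \xi'\to\xi}v_{0,r}(\xi')\in[-\infty,L].
\]
Put $\mathcal E=\{\xi:\bar v(\xi)>-\infty\}$.

\begin{lemma}\label{lower}
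Let $\bar u\in U$ and $\bar\sigma=\sigma(0,0,\bar u)$. The functions
$\zeta\mapsto v_{0,r}(\bar\sigma\zeta)$ are locally bounded, uniformly for
small $r$. In particular, $\mathcal E$ contains the range of $\bar\sigma$.
The bound remains true if $q_0$ is replaced by any element of
$\partial v(0,0)$.
\end{lemma}

\begin{proof}
Under the constant control $\bar u$, the state started at $(0,0)$ equals
$\bar\sigma W_{r^2}+O(r^2)$ in $L^2$ at time $r^2$. So \eqref{short} gives
$\E\,v_{0,r}(\bar\sigma Z)\ge-C$, where $Z$ is standard normal. The function
$L-v_{0,r}(\bar\sigma\,\cdot)$ is nonnegative and convex. On some half-space
whose boundary contains $\zeta$, it is at least its value at $\zeta$. The
Gaussian measure of this half-space is bounded below for bounded $\zeta$, and
the claim follows.
\end{proof}

Define
\begin{equation}\label{psi}
\begin{aligned}
p_s&=-f_s-\ip{q_s}{b_s}-\tfrac12\tr(\sigma_s^*k_s),\\
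\Psi_s(\xi,\zeta)&=p_s+\ip{k_s\zeta}{\xi-\tfrac12\sigma_s\zeta},
\end{aligned}
\end{equation}
and $c_s=\big(f_s+\ip{q_s}{b_s}+\tr(\sigma_s^*k_s)\big)1_{\{s<\theta\}}$.
Call $s\in(0,\delta)$ \emph{regular} if $\Xi=(\sigma,k,\mu,c)$ satisfies
$\Xi_s\in L^2$ and $h^{-1}\int_s^{s+h}\|\Xi_t-\Xi_s\|_2^2\,dt\to0$ as
$h\downarrow0$. Almost every $s$ is regular, by Lebesgue's theorem for
$L^2(\Omega)$-valued functions.

\begin{lemma}\label{typical}
Let $s$ be regular, let $r_j\downarrow0$, and let $\xi_j\to\xi$ almost
surely, where the $\xi_j$ are $\F_s$-measurable. Then, for every
$\zeta\in\R^m$,
\[
1_{\{s<\theta\}}\big(v_{s,r_j}(\xi_j)-\Psi_s(\xi,\zeta)\big)^+\to0
\quad\text{in probability}.
\]
\end{lemma}

\begin{proof}
We work on $\{s<\theta\}$. Put $r=r_j$, $s'=(s+r^2)\wedge\theta$ and
$\Delta_t=X_t-X_s$. By \eqref{dv} and the product rule,
\[
\Lambda:=v(s',X_{s'})-v(s,X_s)-\ip{q_{s'}}{\Delta_{s'}}
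=-\int_s^{s'}c_t\,dt-\int_s^{s'}\ip{\Delta_t}{dq_t}.
\]
Since $q_{s'}\in\partial v(s',X_{s'})$ and $v$ is Lipschitz in time,
\begin{equation}\label{plane}
v_{s,r}(\xi_j)\le r^{-2}\Lambda+r^{-1}\ip{q_{s'}-q_s}{\xi_j}
+L\,1_{\{\theta<s+r^2\}}.
\end{equation}

We average \eqref{plane} with a weight depending on the Brownian increment.
Let $\rho\in C_c^\infty(\R^m)$ be nonnegative, and suppose that $\rho$ times
the standard Gaussian measure is a probability measure $\nu$. The process
$B_\lambda=(W_{s+\lambda r^2}-W_s)/r$ is a Brownian motion independent of
$\F_s$. The martingales $R_t=\E_t\rho(B_1)$ and $R'_t=\E_tD\rho(B_1)$ are
bounded, $R_s=1$, and $dR_t=r^{-1}\ip{R_t'}{dW_t}$ on $[s,s+r^2]$. Multiply
\eqref{plane} by $\rho(B_1)$ and apply $\E_s$. The last term tends to $0$ in
$L^1$ on $\{s<\theta\}$. By the product rule, the other two terms give
$A_r+\ip{A'_r}{\xi_j}$, where
\begin{align*}
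A_r&=-r^{-2}\,\E_s\int_s^{s+r^2}\Big(R_tc_t+R_t\ip{\Delta_t}{\mu_t}
+r^{-1}\ip{\Delta_t}{k_tR_t'}\Big)dt,\\
A'_r&=r^{-2}\,\E_s\int_s^{s+r^2}\big(k_tR_t'+rR_t\mu_t\big)\,dt.
\end{align*}
Since $s$ is regular, $r^{-1}\Delta_{s+\lambda r^2}-\sigma_sB_\lambda\to0$ in
$L^2$, uniformly in $\lambda\in[0,1]$. With errors tending to $0$ in $L^1$,
we may therefore drop the terms containing $\mu$, and replace
$c_t,k_t,r^{-1}\Delta_t$ by $c_s,k_s,\sigma_sB_\lambda$, where
$t=s+\lambda r^2$. Gaussian integration by parts gives
\[
\E_sR_t'=\int z\,\nu(dz),\qquad
\E_s\big[B_\lambda(R_t')^*\big]=\lambda\int(zz^*-I)\,\nu(dz).
\]
Consequently, in $L^1$, $A'_r\to\int k_sz\,\nu(dz)$ and
\[
A_r\to-c_s+\tfrac12\tr(\sigma_s^*k_s)
-\tfrac12\int\ip{k_sz}{\sigma_sz}\,\nu(dz).
\]
This proves the assertion with $\int\Psi_s(\xi,z)\,\nu(dz)$ in place of
$\Psi_s(\xi,\zeta)$. It remains to let the support of $\rho$ shrink to
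$\zeta$.
\end{proof}

We now carry this bound back to the initial point. Since
$\int_0^\delta\|k_s\|_2^2ds<\infty$ while $\int_0^\delta ds/s=\infty$, we can
fix regular times $s_n\downarrow0$ such that
\begin{equation}\label{times}
\sum_n\sqrt{s_n}\,\big(1+\|k_{s_n}\|_2\big)<\infty .
\end{equation}

\begin{lemma}\label{back}
For every $\xi\in\mathcal E$, almost surely,
\begin{equation}\label{key}
\bar v(\xi)\le\liminf_{n\to\infty}\ \inf_{\zeta\in\R^m}
\Psi_{s_n}(\Gamma_{s_n}\xi,\zeta).
\end{equation}
\end{lemma}

\begin{proof}
Choose deterministic $r_j\downarrow0$ and $\xi_j\to\xi$ with
$v_{0,r_j}(\xi_j)\to\bar v(\xi)$. Set
\[
S^j_s=\frac{M^{r_j^2,r_j\xi_j}_{s\wedge\theta}-M^{0,0}_{s\wedge\theta}}{r_j^2}
-\frac1{r_j}\Big(\ip{q_s}{\Gamma_{s\wedge\theta}\xi_j}
+\int_0^{s\wedge\theta}\ip{\ell_t}{\Gamma_t\xi_j}\,dt\Big).
\]
Then $S^j_0=v_{0,r_j}(\xi_j)$. By \eqref{sub} and \eqref{adj}, $S^j$ differs
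from a submartingale by $O(r_j)$ in $L^2$.

Write $X^j=X^{r_j^2,r_j\xi_j}$ and $\pi^j_t=|X^j_t-X_t-r_j\Gamma_t\xi_j|$.
Replacing $X^j_t$ by $X_t+r_j\Gamma_t\xi_j$ changes $v$ by at most
$L\pi^j_t$. Also,
\[
f(t+r_j^2,X^j_t,u_t)-f_t-r_j\ip{\ell_t}{\Gamma_t\xi_j}
\le C\big(r_j^2+\pi_t^j+|X^j_t-X_t|^2\big).
\]
Hence \eqref{flow} gives
\begin{equation}\label{upper}
S^j_s\le v_{s\wedge\theta,r_j}(\Gamma_{s\wedge\theta}\xi_j)+e^j_s
\le L+e^j_s,\qquad e^j_s\ge0,\quad\|e_s^j\|_2\le C\sqrt s.
\end{equation}

Let $a=\bar v(\xi)-1$. The processes $S^j\vee a$ also differ from
submartingales by $O(r_j)$, and they are bounded in $L^2$ uniformly in $j$
and $s$. Along a subsequence in $j$ we have, for all $n$, weak limits in
$L^2$
\[
S^j_{s_n}\vee a\rightharpoonup\Sigma_n,\qquad
e^j_{s_n}\rightharpoonup e_n .
\]
The variables $\Sigma_n$ are $\F_{s_n}$-measurable and bounded in $L^2$, and
\[
\Sigma_{n+1}\le\E_{s_{n+1}}\Sigma_n,\qquad \E\Sigma_n\ge\bar v(\xi).
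\]
By backward submartingale convergence, $\Sigma_n$ converges almost surely and
in $L^1$. The limit is measurable for $\bigcap_n\F_{s_n}=\F_0$. It is thus a
constant, and this constant is at least $\bar v(\xi)$.

On the other hand, Lemma \ref{typical} and bounded convergence show that
\[
1_{\{s_n<\theta\}}\Big(v_{s_n,r_j}(\Gamma_{s_n}\xi_j)\vee a
-\Psi_{s_n}(\Gamma_{s_n}\xi,\zeta)\vee a\Big)^+\to0
\quad\text{in }L^2
\]
as $j\to\infty$. Weak limits preserve inequalities, so \eqref{upper} yields
\[
\Sigma_n\le\big(\Psi_{s_n}(\Gamma_{s_n}\xi,\zeta)\vee a\big)+e_n
\qquad\text{on }\{s_n<\theta\}.
\]
Almost surely this holds for all rational $\zeta$, and hence for all $\zeta$.
By \eqref{times} and \eqref{upper}, $e_n\to0$ almost surely. Since $\theta>0$
and $a<\bar v(\xi)$, we obtain \eqref{key}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Assume (H1)--(H2). Let $v$ be a viscosity solution of \eqref{hjb} in an open
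set $O$, satisfying (R). Then at every $(t,x)\in O$ the set
$D^+_{t+,x}v(t,x)$ is nonempty and
\begin{equation}\label{min}
\min_{(p,q,\Theta,u)\in D^+_{t+,x}v(t,x)\times U}
\big[p+H(t,x,v(t,x),q,\Theta,u)\big]=0 .
\end{equation}
Every minimizing triple belongs to the two-sided set $D^+_{t,x}v(t,x)$. If
(H3) also holds, these conclusions apply to $V$ on $[0,T)\times\R^d$.
\end{theorem}

\begin{proof}
The last assertion follows from the others and Lemma \ref{Vreg}. By Lemma
\ref{reduce}, we may assume that $(t,x)=(0,0)$ and that the problem is in
normal form.

\emph{Step 1: the infimum is nonnegative, and exact triples are two-sided.}
Let $(p,q,\Theta)\in D^+_{t+,x}v(0,0)$, and put
\[
\varphi(h,\eta)=v(0,0)+ph+\ip q\eta+\tfrac12\ip{\Theta\eta}\eta .
\]
For every $\eps>0$ there is $C_\eps$ such that
\begin{equation}\label{global}
(v-\varphi)(h,\eta)\le\eps(h+|\eta|^2)+C_\eps(h^2+|\eta|^4),
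\qquad h\ge0,\ \eta\in\R^d .
\end{equation}
Take a constant control $\bar u$, and write
$\bar H=H(0,0,v(0,0),q,\Theta,\bar u)$. From \eqref{short}, \eqref{global}
and It\^o's formula for $\varphi$ we get $0\le s(p+\bar H)+o(s)$. Hence
$p+\bar H\ge0$. Starting instead from $(-h,\eta)$ with $h>0$, and taking
$s=h$, we get
\[
v(-h,\eta)\le\varphi(-h,\eta)+h(p+\bar H)+o(h+|\eta|^2).
\]
So the triple lies in $D^+_{t,x}v(0,0)$ if $p+\bar H=0$. It remains to
construct a triple and a control with $p+\bar H=0$.

\emph{Step 2: choice of a sample path.} Choose a countable set
$\mathcal D\subset\mathcal E$, containing $0$, such that the graph of
$\bar v$ over $\mathcal D$ is dense in its graph over $\mathcal E$. Then
$\mathcal D$ and $\mathcal E$ span the same subspace. Let $\Pi$ be the
orthogonal projection onto it. We abbreviate the index $s_n$ to $n$. By
\eqref{flow}, \eqref{times} and the Cauchy--Schwarz inequality, almost surely
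\begin{equation}\label{errors}
|k_n|\,\big(|\Gamma_n-I|+|\sigma_n-\sigma(0,0,u_n)|\big)\to0 .
\end{equation}
Fix a sample point at which $q_n\to q_0$, $X_n\to0$, \eqref{errors} holds,
and \eqref{key} holds for all $\xi\in\mathcal D$.

\emph{Step 3: compactness.} By \eqref{key} with $\xi=0$, the quadratic form
$-\ip{k_n\zeta}{\sigma_n\zeta}$ is bounded below for large $n$. It is
therefore nonnegative. For $|\zeta|\le1$, \eqref{psi} then gives
\[
0\le-\ip{k_n\zeta}{\sigma_n\zeta}\le-\tr(\sigma_n^*k_n)\le2|p_n|+C .
\]
Using this and \eqref{errors} in \eqref{key}, with $\zeta$ ranging over the
unit sphere, we find $|k_n^*\xi|\le C_\xi(1+|p_n|)$ for every
$\xi\in\mathcal D$. Thus $|\Pi k_n|\le C(1+|p_n|)$.

Put $\lambda_n=(1+|p_n|)^{-1}$. Along a subsequence,
\[
\lambda_n\to\lambda,\qquad\lambda_np_n\to\hat p,\qquad
\lambda_n\Pi k_n\to\hat k,\qquad u_n\to\bar u .
\]
Let $\bar b,\bar\sigma,\bar f$ be the coefficients at $(0,0,\bar u)$. By
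Lemma \ref{lower}, $\Pi\sigma(0,0,u_n)=\sigma(0,0,u_n)$. Together with
\eqref{errors}, this gives $\lambda_n\sigma_n^*k_n\to\bar\sigma^*\hat k$.
Multiply by $\lambda_n$ in \eqref{psi} and \eqref{key}, and pass to the
limit. We obtain
\begin{gather}
\hat p+\tfrac12\tr(\bar\sigma^*\hat k)
+\lambda\big(\ip{q_0}{\bar b}+\bar f\big)=0,\label{lim1}\\
\lambda\bar v(\xi)\le\hat p+\ip{\hat k\zeta}{\xi-\tfrac12\bar\sigma\zeta},
\qquad\zeta\in\R^m.\label{lim2}
\end{gather}
Inequality \eqref{lim2} holds first for $\xi\in\mathcal D$, and then for all
$\xi\in\mathcal E$ by the choice of $\mathcal D$.

Suppose that $\lambda=0$. Then $|\hat p|=1$, and $\zeta=0$ in \eqref{lim2}
shows that $\hat p=1$. By Lemma \ref{lower} we may take
$\xi=\bar\sigma\zeta$, which gives
$1+\frac12\ip{\hat k\zeta}{\bar\sigma\zeta}\ge0$ for all $\zeta$. Hence
$\tr(\bar\sigma^*\hat k)\ge0$, contradicting \eqref{lim1}. So $\lambda>0$.

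\emph{Step 4: the exact triple.} Put $p=\hat p/\lambda$ and
$\bar k=\hat k/\lambda$. With $\bar\sigma^\dagger$ the Moore--Penrose
inverse, define $\Theta\in\mathbf S^d$ by
\[
\tfrac12\ip{\Theta\xi}\xi
=\ip{\bar k\bar\sigma^\dagger\xi}{\xi-\tfrac12\bar\sigma\bar\sigma^\dagger\xi}.
\]
The identities $\bar\sigma\bar\sigma^\dagger\bar\sigma=\bar\sigma$ and
$\bar\sigma^\dagger\bar\sigma\bar\sigma^*=\bar\sigma^*$ give
\[
\tr(\bar\sigma^*\Theta\bar\sigma)
=\tr(\bar\sigma^*\bar k\bar\sigma^\dagger\bar\sigma)
=\tr(\bar\sigma^*\bar k).
\]
So \eqref{lim1} says that $p+H(0,0,v(0,0),q_0,\Theta,\bar u)=0$.

Taking $\zeta=\bar\sigma^\dagger\xi$ in \eqref{lim2} gives
$\bar v(\xi)\le p+\frac12\ip{\Theta\xi}\xi$ on $\mathcal E$. Outside
$\mathcal E$ this inequality is trivial. Let $\varphi$ be the polynomial of
the triple $(p,q_0,\Theta)$. By the definition of $\bar v$ and compactness of
balls, for each fixed $R>0$,
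\[
v(h,\eta)\le\varphi(h,\eta)+o(h)\qquad\text{uniformly for }|\eta|\le R\sqrt h .
\]
If $h\ge0$ and $|\eta|>R\sqrt h$, apply this at $h'=|\eta|^2/R^2$ and use the
Lipschitz bound in time:
\begin{equation}\label{far}
v(h,\eta)\le v(h',\eta)+Lh'
\le\varphi(h,\eta)+\frac{L+|p|}{R^2}|\eta|^2+o(|\eta|^2).
\end{equation}
Since $R$ is arbitrary, $(p,q_0,\Theta)\in D^+_{t+,x}v(0,0)$.
\end{proof}

As in the first order theory of \cite{BJ}, super-differentials alone now
characterize solutions.

\begin{corollary}
Under (H1)--(H2), a continuous function satisfying (R) is a viscosity
solution of \eqref{hjb} in $O$ if and only if \eqref{min} holds at every
point of $O$.
\end{corollary}

\begin{proof}
Necessity is Theorem \ref{main}. Conversely, \eqref{min} contains the
inequality required on $D^+_{t,x}v$. Let $(p,q,\Theta)$ be a minimizing
triple and let $(p',q',\Theta')\in D^-_{t,x}v(t,x)$. Then $q'=q$, $p'\le p$
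and $\Theta'\le\Theta$. Hence $p'+H_0(t,x,v,q',\Theta')\le0$.
\end{proof}

\begin{corollary}\label{expansion}
In Theorem \ref{main}, let $(p,q,\Theta,\bar u)$ attain \eqref{min} at
$(t,x)$, and let $\bar\sigma=\sigma(t,x,\bar u)$. Suppose that $v(t,\cdot)$
is differentiable at $x$; this is automatic if $\bar\sigma$ has rank $d$.
Then
\[
v(t+h,x+\eta)=v(t,x)+ph+\ip q\eta+\tfrac12\ip{\Theta\eta}\eta+o(h+|\eta|^2)
\]
for $h\ge0$ and $\eta$ in the range of $\bar\sigma$.
\end{corollary}

\begin{proof}
In Lemma \ref{reduce}, $\bar u$ corresponds to a minimizing control whose
diffusion matrix has the same range. So we may work in normal form at
$(0,0)$. Define $v_{0,r}$ using $q$. If $\bar\sigma$ has rank $d$, Lemma
\ref{lower} gives $|v(0,\eta)-v(0,0)-\ip q\eta|\le C|\eta|^2$, and hence
differentiability.

By differentiability and concavity, the Lipschitz constant in $x$ of
$v-\ip q{\cdot}$ on $Q_\rho$ tends to $0$ with $\rho$. The displacement
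$O(r^2)$ in the proof of Lemma \ref{lower} therefore changes the expectation
of this function by $o(r^2)$. Thus \eqref{short} gives
\[
\liminf_{r\downarrow0}\E\,v_{0,r}(\bar\sigma Z)\ge-\bar f-\ip q{\bar b}
=\E\big[p+\tfrac12\ip{\Theta\bar\sigma Z}{\bar\sigma Z}\big].
\]
Together with \eqref{global}, this shows that $v_{0,r}(\bar\sigma\zeta)\to
p+\frac12\ip{\Theta\bar\sigma\zeta}{\bar\sigma\zeta}$ in $L^1$ of the
Gaussian measure. The functions are concave, so the convergence is locally
uniform. This is the claim for $|\eta|\le R\sqrt h$. The remaining region is
treated as in \eqref{far}, in both directions.
\end{proof}

\begin{remark}
If $v$ does not depend on $t$, every triple in $D^+_{t,x}v$ has $p=0$. So,
for time independent coefficients, these results also cover locally
semiconcave solutions of the elliptic equation $H_0=0$. For example, let $v$
be a $C^{1,1}$ viscosity solution of
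$\lambda_{\min}(\partial\bar\partial v)=0$ in a domain of $\mathbf C^n$,
which is the homogeneous complex Monge--Amp\`ere equation. Take $U$ to be the
unit sphere, and let $\sigma(u)$ have the columns $u$ and $iu$. By Corollary
\ref{expansion}, through every point $z_0$ there passes a complex line on
which $v$ is a harmonic polynomial up to $o(|z-z_0|^2)$.
\end{remark}

Without semiconcavity the minimum can be positive, even for constant
coefficients and a nonempty super-differential.

\begin{example}
Let $d=2$, $m=1$, $U=\{u\in\R^2:|u|=1\}$, $\sigma=u$, $b=0$ and $f=0$. The
equation is $v_t+\frac12\lambda_{\min}(D^2v)=0$. For smooth convex $\psi$,
the function $\psi(|x|^2-t)$ has Hessian $2\psi'I+4\psi''xx^*$, so it is a
classical solution. By stability,
\[
v(t,x)=(|x|^2-t)^+
\]
is a viscosity solution. It is locally Lipschitz in $(t,x)$. We have
$v(0,x)=|x|^2$, and for $h\ge0$ we have $v(h,0)=0$ and $v(h,x)\le|x|^2$.
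Hence
\[
D^+_{t+,x}v(0,0)=\{(p,0,\Theta):p\ge0,\ \Theta\ge2I\},
\qquad\mathcal Iv(0,0)=1 .
\]
\end{example}

\begin{remark}
Our conditions on the coefficients are stronger than those of \cite{Zhang} in
the variables $(t,x,y,z)$, and we take $U$ compact. We do not know whether
Theorem \ref{main} remains true for solutions satisfying (R) when (H2) is
dropped.
\end{remark}

\section{Feedback Controls}

In this section (H1)--(H3) hold. Optimal controls need not exist. For
instance, with $d=1$, $b=u\in\{-1,1\}$, $\sigma=0$, $f=x^2/(1+x^2)$ and
$\Phi=0$, the value at $x=0$ is zero and is not attained. We therefore apply
feedbacks by sampling, as is done for deterministic systems in \cite{CLSS}.

\begin{definition}
A \emph{sampling set} is a closed set $\mathcal T\subset[s,T]$, containing
$s$ and $T$, in which every $t<T$ has an immediate successor $t^+$. Such a
set is at most countable, and the intervals $[t,t^+)$ partition $[s,T)$. A
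control $u$ with state $X$ is \emph{sampled from a feedback} $\mathbf u$
\emph{on} $\mathcal T$ if $u_r=\mathbf u(t,X_t)$ for all
$t\in\mathcal T\setminus\{T\}$ and $r\in[t,t^+)$.
\end{definition}

Given a control and its state, let $G_{s,t}[\chi]$ be the value at time $s$
of the solution of the BSDE in \eqref{system} on $[s,t]$ with terminal value
$\chi$. These maps are monotone and Lipschitz in $L^2$, and
$G_{s,t}G_{t,t'}=G_{s,t'}$. For the state $X$ started at $(t,x)$ with a
constant control $u\in U$, the loss over a step of length $h$ is
\[
\kappa(t,x,u,h)=G_{t,t+h}\big[V(t+h,X_{t+h})\big]-V(t,x).
\]
It is continuous in $(x,u)$, and nonnegative by the dynamic programming
principle.

\begin{theorem}\label{feedback}
Assume (H1)--(H3). There are universally measurable functions
$p^\star,q^\star,\Theta^\star,\mathbf u^\star$ on $[0,T)\times\R^d$ which
attain \eqref{min} for $V$ at every point. For any such choice:

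i) $\kappa(t,x,\mathbf u^\star(t,x),h)=o(h)$ as $h\downarrow0$, at every
$(t,x)\in[0,T)\times\R^d$;

ii) for every $(s,x)\in[0,T)\times\R^d$ and $\eps>0$, there is a control $u$,
sampled from $\mathbf u^\star$ on a deterministic sampling set with steps at
most $\eps$, such that $J(s,x;u)\le V(s,x)+\eps(T-s)$.
\end{theorem}

\begin{proof}
Since $V$ is continuous, the set of $(t,x,p,q,\Theta,u)$ with
$(p,q,\Theta)\in D^+_{t+,x}V(t,x)$ and $p+H=0$ is Borel. By Theorem
\ref{main}, its section over every $(t,x)$ is nonempty. The Jankov--von
Neumann theorem \cite[Proposition 7.49]{BS} gives a universally measurable
selection.

i) Let $\varphi$ be the polynomial at $(t,x)$ with value $V(t,x)$ and
derivatives $(p,q,\Theta)$. By It\^o's formula, the pair
$(\varphi,\sigma^*D\varphi)$ along $X$ solves the BSDE on $[t,t+h]$ with an
extra term in the generator. Its $L^2$ norm is at most $|p+H|+C\sqrt h$,
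where $H=H(t,x,V(t,x),q,\Theta,u)$. Hence
\begin{equation}\label{step}
\big|G_{t,t+h}[\varphi(t+h,X_{t+h})]-V(t,x)\big|\le C\big(h|p+H|+h^{3/2}\big),
\end{equation}
with $C$ uniform for bounded triples. For the selected triple and control we
have $p+H=0$. As in \eqref{global}, we also have
$\|(V-\varphi)^+(t+h,X_{t+h})\|_2=o(h)$. This proves i).

We also need a uniform bound. Fix $t<T$. By Lemma \ref{Vreg}, for each $x$
there is a triple $(C,q,CI)$, bounded uniformly in $x$, whose polynomial
dominates $V$ on $[t,(t+T)/2]\times\R^d$. So \eqref{step} gives
\begin{equation}\label{dom}
0\le\kappa(t,x,u,h)\le C_th,\qquad x\in\R^d,\ u\in U,\ h\le(T-t)/2.
\end{equation}

ii) We construct the sampling times and the control by transfinite recursion.
The number $j(t)=G_{s,t}[V(t,X_t)]$ depends only on the control before $t$,
and it is continuous in $t$. We require
\begin{equation}\label{ind}
j(t)\le V(s,x)+\eps(t-s)
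\end{equation}
at all sampling times. This holds at $t=s$.

Suppose that it holds at a sampling time $t<T$. The variable
$\mathbf u^\star(t,X_t)$ is measurable for the completed filtration at time
$t$. Hold this value on $[t,t+h)$. By the semigroup and Markov properties,
\begin{align*}
j(t+h)&=G_{s,t}\big[V(t,X_t)+\kappa(t,X_t,\mathbf u^\star(t,X_t),h)\big]\\
&\le j(t)+C\big\|\kappa(t,X_t,\mathbf u^\star(t,X_t),h)\big\|_2 .
\end{align*}
By i), \eqref{dom} and dominated convergence, the last term is $o(h)$. Choose
$0<h\le\min\{\eps,T-t\}$ for which it is at most $\eps h$, and put $t^+=t+h$.

At a limit stage, take the supremum of the earlier times. Then \eqref{ind}
persists by continuity. A strictly increasing transfinite sequence of real
numbers is countable, so the construction reaches $T$ after countably many
steps. The resulting control is progressively measurable, and
$j(T)=J(s,x;u)$.
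\end{proof}

\begin{remark}
The first assertion of Theorem \ref{feedback} supplies the selections
required in (4.2)--(4.3) of \cite{Zhang}, for $t<T$. In ii) we use
\eqref{min} at every point, because the law of $X_t$ may be singular and the
sampled trajectory need not be optimal. In the classical constructions of
nearly optimal Markov policies \cite{Krylov80}, the feedback depends on
$\eps$. Here it depends neither on $\eps$ nor on the initial data. The
sampling set does depend on them and may be infinite, and we make no claim
about uniform partitions.
\end{remark}

\end{document}
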